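# The Cost of Extendable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum description length principle identifies codes with probability distributions. We show that this identification can be off by a term of order $\log n$ when the code must be *extendable*, so that the description of a sequence begins with descriptions of all its prefixes. Measure description length by the number of bits that identify a sequence whatever follows it. Consider a compact analytic $d$-parameter family, $d\ge1$, of memoryless or Markov sources on a finite alphabet, with positive transition probabilities. For all $n$ outside a set of density zero, every extendable code has worst-case regret at least $(\frac d2+1-o(1))\log n$ and, for almost every parameter, mean redundancy at least $(\frac{d+1}2-o(1))\log n$. A single code attains both constants. For almost every parameter, $\frac{d+1}2$ is also the best almost sure upper limit when only the bits actually read are counted. For a known memoryless source the optimal upper limits are $1$ and $\frac12$, unless the source is dyadic.

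## I. Introduction

The minimum description length (MDL) approach to statistics speaks about codes but calculates with distributions. For a fixed sample size $n$ this is harmless, because Kraft's inequality turns a distribution into a code at a cost of at most one bit. In this way one finds that a smooth model with $d$ parameters costs $\frac d2\log n$ bits to first order, both in the worst case and in the mean [2]–[5].

Harremoës [1] argued that a finite sequence should always be regarded as a prefix of longer ones, and that the link between codes and distributions depends on this view. He showed that real-valued lengths satisfying Kraft's inequality are realized by block codes up to $\varepsilon$ bits per letter, and he then treated consistent prediction systems as codes. The quantities studied in MDL are of order $\log n$, however, so an error of $\varepsilon n$ could hide them completely. We ask how accurately a prediction system can be realized by one binary code that serves all sample sizes at once.

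The error turns out to be as large as the cost of the parameters. The table gives the optimal coefficients of $\log n$. Precise statements are in Corollary 8 and Theorem 9.

| | Prediction systems | Extendable codes, mean | Extendable codes, worst case |
|---|---|---|---|
| Known non-dyadic memoryless source | $0$ | $1/2$ | $1$ |
| Model with $d\ge1$ parameters | $d/2$ | $(d+1)/2$ | $(d+2)/2$ |

Thus extendability costs as much as one parameter in the mean and two parameters in the worst case.

The closest earlier work is in algorithmic information theory. The worst-case *upper* bound follows from the stream coding theorem of Barmpalias and Lewis-Pye [6], or from Levin's rounding argument presented in [7]. A logarithmic lower bound is proved in [8] by means of martingales with restricted wagers, but there the obstruction is that the code stream must be algorithmically random. Our lower bounds need no randomness, computability or delay requirement. Shayevitz, Meron, Feder and Zamir [9] use the measure induced by an encoder to bound the redundancy per letter under a fixed delay, with upper and lower exponents that differ. Reznik [10] relates the precision of stored probabilities to Diophantine approximation. As far as we know, our lower bounds and the constant $\frac12$ are new.

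Section II fixes notation, and Section III gives the form of Kraft's inequality that applies to extendable codes. Section IV constructs codes and Section V contains the lower bounds. They are combined in Section VI. After a brief discussion, the proofs are given in the appendix.

## II. Preliminaries

### A. Sources and models

The alphabet $\mathbb A$ is finite and has at least two letters. We write $x^n=x_1\dots x_n$, $\log$ for the binary logarithm, and $\|\alpha\|$ for the distance from $\alpha$ to the nearest integer.

A *source* $P$ is a Markov chain on $\mathbb A$ of order $r\ge0$, with a fixed initial context and strictly positive transition probabilities. A *loop* at a context $s\in\mathbb A^r$ is a non-empty word that leads from $s$ back to $s$ without visiting $s$ in between. For a memoryless source ($r=0$) the loops are the letters. A memoryless source is *dyadic* if all letter probabilities are integer powers of $2$.

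We call a source *irrational* if some loop has a probability $p$ for which $\alpha=\log p$ is irrational. We call it *Diophantine* if the loop can be chosen so that, for some $\kappa\ge1$,
$$\|h\alpha\|\ge(2h)^{-\kappa}\qquad\text{for all integers }h\ge1.\tag{1}$$
Almost every real number $\alpha$ satisfies (1) for some $\kappa$.

A *$d$-dimensional model*, $d\ge1$, is a family $(P_\theta)_{\theta\in\Theta}$ of sources with a common order and initial context. Here $\Theta$ is a compact set with non-empty interior inside a connected open set $U\subseteq\mathbb R^d$. The map from $\theta$ to the positive transition probabilities is assumed to be a real-analytic injective immersion on $U$. This covers minimal exponential families on $\mathbb A$, Markov models and tree models, restricted to compact parameter sets.

### B. Prediction systems and semimeasures

A *prediction system* $Q$ specifies a strictly positive distribution $Q(\cdot\mid x)$ for each word $x$, and $Q(x^n)=\prod_t Q(x_t\mid x^{t-1})$. A *semimeasure* is a function $\mu:\mathbb A^*\to[0,1]$ with $\sum_a\mu(xa)\le\mu(x)$. Given a source $P$ we put
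$$R(x)=\mu(x)/P(x),\qquad R_t=R(X^t).$$
Under $P$, the process $R_t$ is a non-negative supermartingale with $R_0\le1$.

We say that $\mu$ *pays* $\rho\ge0$ at $P$ if, for every $\varepsilon>0$,
$$P\Big(\sup_{t\ge n}R_t>n^{-\rho+\varepsilon}\Big)\to0.\tag{2}$$
By the maximal inequality, every semimeasure pays $0$.

### C. MDL with ideal code lengths

The next lemma is a version of classical results; see [2], [4], [13]. We prove it in the form in which it is used.

**Lemma 1.** *Consider a $d$-dimensional model.*

*(a) There is a prediction system $Q$, with conditional probabilities bounded away from zero, such that $\log\frac{P_\theta(x^n)}{Q(x^n)}\le\frac d2\log n+O(1)$ uniformly in $\theta\in\Theta$ and $x^n$.*

*(b) Every semimeasure pays $d/2$ at $P_\theta$ for Lebesgue almost every $\theta\in\Theta$.*

For an exponential family, $Q$ may be based on Jeffreys prior on a neighbourhood of $\Theta$.

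## III. Extendable codes and Kraft's inequality

An *extendable code* assigns to each $x\in\mathbb A^*$ a non-empty set of binary codewords, subject to two conditions.

1. If $x\ne x'$ have the same length, then no codeword of $x$ is a prefix of a codeword of $x'$.
2. Every codeword of $xa$ begins with a codeword of $x$.

A word may have several codewords, because the one that is sent may depend on later letters. The *description length* $\ell(x)$ is the supremum of the lengths of the codewords of $x$. After reading $\ell(x)$ bits the receiver knows $x$, however the sequence continues.

We also count the bits actually read. A *code stream* for an infinite sequence $x_1x_2\dots$ is an infinite binary sequence that begins with a codeword of $x^n$ for every $n$. Let $L_n$ be the length of the shortest such codeword, so that $L_n\le\ell(x^n)$. If $\ell$ is finite, then every sequence has a code stream by König's lemma. The choice of stream may depend on the whole sequence.

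We identify binary words with dyadic subintervals of $[0,1)$. Let $\mu(x)$ be the Lebesgue measure of the union of the codewords of $x$. The following version of Kraft's inequality is essentially contained in [7], [8].

**Theorem 2.** *For any extendable code, $\mu$ is a semimeasure, and $k(x)=2^{\ell(x)}\mu(x)$ is a positive integer whenever $\ell(x)<\infty$.*

*Conversely, let $\lambda:\mathbb A^*\to\mathbb N$ satisfy $\lambda(xa)\ge\lambda(x)$. If there is a semimeasure $\nu$ such that $2^{\lambda(x)}\nu(x)$ is a positive integer for all $x$, then there is an extendable code with $\ell\le\lambda$.*

The description length therefore splits as
$$\ell(x)=-\log\mu(x)+\log k(x).\tag{3}$$
The first term is the ideal code length used in MDL. The second term is the cost of extendability.

**Example 3.** Take three equally likely letters. A set of $k$ dyadic cells of equal size can be divided into $3^m$ finite unions of dyadic intervals of equal measure only if $3^m$ divides $k$. A code with few cells must therefore round again and again. Keeping $k$ small reduces the second term of (3), but the rounding errors then accumulate in the first term.

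## IV. Rounding a prediction system

With about $k$ cells, one rounding has a relative error of order $1/k$. In the worst case $n$ such errors add up, which suggests $k\approx n$. In the mean the first-order errors cancel, as is known for finite-precision arithmetic coding [11], which suggests $k\approx n^{1/2}$. One code can achieve both by switching between the two precisions.

**Theorem 4.** *For every prediction system $Q$ there is an extendable code such that, uniformly in $n\ge2$ and $x^n$,*
$$\ell(x^n)+\log Q(x^n)\le\log n+2\log\log n+O(1).\tag{4}$$
*Let $P$ be any source such that $D(P^n\|Q^n)=O(\log n)$ and, for some $c>0$, $P(\min_aQ(a\mid X^n)<c)=O(n^{-2})$. Then the same code satisfies*
$$\ell(X^n)+\log Q(X^n)\le\tfrac12\log n+6\log\log n+O(1)\tag{5}$$
*in the mean under $P$, and $P$-almost surely for all large $n$.*

## V. Lower bounds

### A. Numbers with few binary digits

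The designer of a code is free to choose the integers $k(x)$ so that the next few divisions are almost exact. We must show that this cannot be done most of the time.

A *$K$-number* is a number $k2^e$ where $k$ and $e$ are integers and $1\le k\le K$. Put
$$E(K,\delta)=\{z>0:\ |z/u-1|\le\delta\text{ for some $K$-number }u\}.$$
This set is invariant under multiplication by integer powers of $2$. The next lemma uses the divided difference method for integer points near a curve; cf. [12].

**Lemma 5.** *For all integers $\sigma\ge2$ and $M\ge1$ there is $\eta_0>0$ with the following property. If $0<|\eta|\le\eta_0$, $1\le K\le|\eta|^{1-\sigma}$ and $z>0$, then at most $\sigma$ of the numbers $z\exp(i\eta)$, $i=0,\dots,M-1$, belong to $E(K,\eta^2/K)$.*

Repeating a loop produces such progressions among the probabilities of words. This leads to our main tool.

**Theorem 6.** *Let $P$ be irrational and $\varepsilon>0$. There is an unbounded set $\mathcal K\subseteq[1,\infty)$ such that, with $N=\lceil K^\varepsilon\rceil$,*
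$$\sup_{z>0}\ \frac1N\sum_{t=1}^NP\big(zP(X^t)\in E(K,K^{-1-\varepsilon})\big)\to0$$
*as $K\to\infty$ in $\mathcal K$, for every initial context. If $P$ is Diophantine, one can take $\mathcal K=[1,\infty)$.*

### B. The excess length

Let $G(x)=\ell(x)+\log P(x)$. By (3),
$$G(x)=\log k(x)-\log R(x).\tag{6}$$
The next theorem says that the cost of extendability is added to whatever the code pays for not knowing the source.

**Theorem 7.** *Let $P$ be irrational, and consider an extendable code whose semimeasure pays $\rho$ at $P$. Then the following hold for every $\varepsilon>0$.*

*(a)* $\displaystyle\liminf_{n\to\infty}\frac1n\sum_{n<t\le2n}P\Big(G(X^t)\le(\rho+\tfrac12-\varepsilon)\log t\Big)=0.$

*(b)* $\displaystyle\liminf_{n\to\infty}\frac1n\,\#\Big\{t\in(n,2n]:\ \max_{x^t}G(x^t)\le(\rho+1-\varepsilon)\log t\Big\}=0.$

*(c) Almost surely, every code stream for $X_1X_2\dots$ satisfies*
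$$\limsup_{n\to\infty}\frac{L_n+\log P(X^n)}{\log n}\ge\rho+\frac12 .$$

*If $P$ is Diophantine, the lower limits in (a) and (b) are limits.*

## VI. Redundancy and regret of extendable codes

### A. A known source

A dyadic source can be coded letter by letter with $G=0$. All other memoryless sources behave alike.

**Corollary 8.** *Let $P$ be memoryless and not dyadic. Every extendable code satisfies*
$$\limsup_{n\to\infty}\frac{\mathrm E\,G(X^n)}{\log n}\ge\frac12,\qquad\limsup_{n\to\infty}\frac{\max_{x^n}G(x^n)}{\log n}\ge1,$$
*and almost surely every code stream satisfies $\limsup_n\,(L_n+\log P(X^n))/\log n\ge\frac12$. One code attains equality in all three bounds.*

### B. A parametric model

Define the worst-case regret and the mean redundancy by
$$\mathrm{REG}_n=\max_{x^n}\Big(\ell(x^n)+\log\max_{\theta\in\Theta}P_\theta(x^n)\Big),\qquad \mathrm{RED}_n(\theta)=\mathrm E_\theta\big[\ell(X^n)+\log P_\theta(X^n)\big].$$

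**Theorem 9.** *Consider a $d$-dimensional model. Every extendable code has the following properties.*

*(a) $\mathrm{REG}_n\ge(\frac d2+1-o(1))\log n$ as $n\to\infty$ outside a set of density zero.*

*(b) For almost every $\theta$, $\mathrm{RED}_n(\theta)\ge(\frac{d+1}2-o(1))\log n$ as $n\to\infty$ outside a set of density zero, which may depend on $\theta$.*

*(c) For almost every $\theta$, $P_\theta$-almost surely, every code stream satisfies*
$$\limsup_{n\to\infty}\frac{L_n+\log P_\theta(X^n)}{\log n}\ge\frac{d+1}2.$$

*Conversely, there is one extendable code with*
$$\mathrm{REG}_n\le\Big(\frac d2+1\Big)\log n+O(\log\log n)$$
*such that, for every $\theta\in\Theta$,*
$$\ell(X^n)+\log P_\theta(X^n)\le\frac{d+1}2\log n+O(\log\log n)$$
*both in the mean and almost surely under $P_\theta$.*

**Example 10.** The same constants hold for the class of all memoryless sources on $\mathbb A$, with $d=|\mathbb A|-1$ and no restriction to a compact subset of the interior. The lower bounds follow by exhausting the interior of the simplex by compact sets. For the upper bounds, apply Theorem 4 to the Jeffreys predictor of Krichevsky and Trofimov [14]. Its regret is at most $\frac d2\log n+O(1)$ on all sequences. By this bound and Hoeffding's inequality, it meets the conditions for (5) at every interior parameter. For the Bernoulli model, the familiar $\frac12\log n$ thus becomes $\log n$ in the mean and $\frac32\log n$ in the worst case.

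## VII. Discussion

Two qualifications in Theorem 9 are necessary. First, some sample sizes must be excluded. In the construction for Theorem 4 one may, at very sparse times, replace each interval by a largest dyadic subinterval. This costs at most two bits each time and gives $k=1$ at those times. Second, the bound in the mean concerns $\ell$ and not $L_n$. For exact arithmetic coding of a known source, $L_n+\log P(X^n)$ has bounded mean. But $L_n$ depends on the continuation of $X^n$, and by Theorem 7(c) its excess still reaches $(\frac12-o(1))\log n$ infinitely often when the source is irrational.

The additional term does not depend on $d$, so to first order it cancels when two models of positive dimension are compared. It does not cancel when a fair coin is compared with the Bernoulli model, and this exception is caused only by the choice of a binary output alphabet. This is a reason to base sequential MDL directly on prediction systems, as is done in the later sections of [1].

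Our lower bounds have an error $o(\log n)$ and our upper bounds an error $O(\log\log n)$. We have not determined the second-order term, so we do not know whether the Jeffreys integral has a counterpart for extendable codes. Infinite alphabets are also left open.

## VIII. Appendix

### A. Proof of Lemma 1

(a) Let $\Theta'\subset U$ be a compact neighbourhood of $\Theta$. Let $Q$ be the Bayes mixture for a prior on $\Theta'$ with density bounded away from zero. Its conditional probabilities are averages of transition probabilities over $\Theta'$, so they are bounded away from zero.

The Hessian of $\ln P_\theta(x^n)$ is $O(n)$, uniformly on $\Theta'$. Restrict the mixture to a ball of radius $cn^{-1/2}$ around $\theta\in\Theta$, with $c$ so small that the ball lies in $\Theta'$. The linear term in the Taylor expansion has average zero on this ball, and the remainder is $O(1)$. Jensen's inequality gives $Q(x^n)\ge c'n^{-d/2}P_\theta(x^n)$.

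(b) Let $T_n(\theta)$ be the set of words $x^n$ whose empirical transition probabilities are within $n^{-1/2}\log n$ of those of $P_\theta$. Any fixed convention may be used for unvisited contexts. By the central limit theorem, $P_\theta(T_n(\theta))\to1$.

The parametrization has a Lipschitz inverse on the compact set $\Theta$. Hence, for fixed $x^n$, the set of $\theta$ with $x^n\in T_n(\theta)$ has volume $O(n^{-d/2}\log^dn)$. If $R(x^n)>n^{-d/2+\varepsilon/2}$, then $P_\theta(x^n)<n^{d/2-\varepsilon/2}\mu(x^n)$. Summing over $x^n$ gives
$$\int_\Theta P_\theta\big(X^n\in T_n(\theta),\ R_n>n^{-d/2+\varepsilon/2}\big)\,d\theta=O(n^{-\varepsilon/2}\log^dn).$$
This is summable over powers of two. So for almost every $\theta$ we have $P_\theta(R_m>m^{-d/2+\varepsilon/2})\to0$ as $m$ runs through the powers of two.

Let $m$ be the largest power of two not exceeding $n$. By the maximal inequality applied from time $m$, the probability in (2) with $\rho=d/2$ is at most
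$$P_\theta(R_m>m^{-d/2+\varepsilon/2})+O(n^{-\varepsilon/2}).$$
Finally let $\varepsilon$ run through a sequence tending to $0$. ∎

### B. Proof of Theorem 2

By conditions 1 and 2, the unions of the codewords of the words $xa$ are disjoint subsets of the union for $x$. So $\mu$ is a semimeasure. If $\ell(x)<\infty$, the union for $x$ consists of a positive number of cells of length $2^{-\ell(x)}$.

For the converse we first make an observation. Suppose that $I(x)\subseteq[0,1)$ are non-empty half-open intervals, that the $I(xa)$ are disjoint subsets of $I(x)$, and that the endpoints of $I(x)$ are multiples of $2^{-\lambda(x)}$. Take the maximal dyadic subintervals of $I(x)$ as the codewords of $x$. Every dyadic subinterval of $I(xa)$ lies in one of them, so this is an extendable code with $\ell\le\lambda$. The observation does not require $\lambda$ to be monotone.

Now give the empty word the interval $[0,\nu(\emptyset))$. Place intervals of lengths $\nu(xa)$ side by side from the left end of $I(x)$, in order of increasing $\lambda(xa)$. The endpoints of each $I(xa)$ are then multiples of $2^{-\lambda(xa)}$, and the observation applies. ∎

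### C. Proof of Theorem 4

The *$b$-grid* of an interval $I$ consists of the multiples of $2^{-b-\lceil-\log|I|\rceil}$. Its mesh is at most $2^{-b}|I|$. We say that $I$ has *precision $b$* if its endpoints lie on its own $b$-grid. A subinterval of $I$ with endpoints on the $b$-grid of $I$ has precision $b$. To *trim* $I$ to precision $b\ge2$ is to replace it by the largest such subinterval. This removes at most a fraction $2^{1-b}$ of its length.

We construct nested intervals $I(x)$, starting from $[0,1)$. Epoch $j\ge1$ consists of the steps that produce words of length $t$ with $2^{j-1}\le t<2^j$. Put
$$b_j=\lceil j/2+6\log j\rceil+2,\qquad b_j'=\lceil j+2\log j\rceil+2 .$$
At the start of the epoch the working interval is trimmed to precision $b_j$. In each step the working interval $I$ of the current word $x$ is cut in the proportions $Q(a\mid x)$. The pieces are then adjusted in one of two ways to give the intervals $I(xa)$.

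- In a *fine step*, each piece is trimmed to precision $b_j'$.
- In a *coarse step*, the cut points are rounded down to the $b_j$-grid of $I$. This is done only if $\min_aQ(a\mid x)\ge1/j$.

A coarse step wastes no length. We have $|I(xa)|=|I|\,Q(a\mid x)(1+e_a)$, where
$$|e_a|\le\varepsilon_j:=\tfrac14\,2^{-j/2}j^{-5},\qquad\sum_aQ(a\mid x)e_a=0.\tag{7}$$

Let $\Lambda$ be the sum of $-\ln(1+e_{x_t})$ over the coarse steps taken so far in the epoch. We take coarse steps as long as $\Lambda\le j^{-2}$ and $\min_aQ(a\mid x)\ge1/j$. Once either condition fails, we take fine steps for the rest of the epoch. The intervals produced by coarse steps have precision $b_j$.

In epoch $j$, the quantity $\ln(Q(x)/|I(x)|)$ increases by $O(2^{-j/2})$ in the initial trimming, by at most $j^{-2}+2\varepsilon_j$ in the coarse steps, and by $O(j^{-2})$ in the fine steps. These bounds are summable, so $|I(x)|\ge c_0Q(x)$ for an absolute constant $c_0>0$. By the observation in Appendix B we obtain an extendable code with
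$$\ell(x)+\log Q(x)\le b+O(1),$$
where $b=b_j$ after a coarse step and $b=b_j'$ after a fine step. Since $j\le\log n+1$, this proves (4).

We now bound the probability under $P$ that epoch $j$ contains a fine step. For $j>1/c$, the condition on $\min_aQ$ fails somewhere in the epoch with probability $O(2^{-j})$.

Let $e^{(t)}$ be the error realized at step $t$, with $e^{(t)}=0$ in fine steps. We have $-\ln(1+e)\le-e+e^2$ for $|e|\le\frac12$. By (7),
$$\big|\mathrm E[e^{(t)}\mid X^{t-1}]\big|\le\varepsilon_j\sum_a\big|P(a\mid X^{t-1})-Q(a\mid X^{t-1})\big| .$$
By Pinsker's inequality, the Cauchy–Schwarz inequality and the chain rule, the sum of the right side over the epoch has mean $O(\varepsilon_j(2^jj)^{1/2})$. By Doob's inequality, the largest absolute partial sum of the centred errors has mean at most $2\varepsilon_j2^{j/2}$. The squared errors add up to at most $2^j\varepsilon_j^2$. Hence $\mathrm E\max\Lambda=O(j^{-9/2})$, where the maximum includes the initial value $0$. Markov's inequality gives $P(\max\Lambda>j^{-2})=O(j^{-5/2})$.

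So epoch $j$ contains a fine step with probability $O(j^{-5/2})$. Since $b_j'=O(j)$, (5) holds in the mean. It holds almost surely by the Borel–Cantelli lemma. ∎

### D. Proof of Lemma 5

After multiplying by a power of two we may assume $2K\le z<4K$. For small $\eta_0$, the function $f(y)=z\exp(y\eta)$ takes values in $[\frac32K,5K]$ on $[0,M]$.

Suppose that $|f(i)/u-1|\le\eta^2/K$ for a $K$-number $u$. For small $\eta_0$ this gives $K<u\le6K$. A $K$-number larger than $K$ is an integer, so
$$\|f(i)\|\le6\eta^2.\tag{8}$$

Let $q$ be the least positive integer with $K|\eta|^q\le|\eta|^{1/2}$. Then $q\le\sigma$ and $K|\eta|^q>|\eta|^{3/2}$. Assume that (8) holds at $q+1$ integers $0\le i_0<\dots<i_q<M$. The mean value theorem for divided differences gives $\zeta\in[0,M]$ with
$$\Delta:=\sum_{a=0}^q\frac{f(i_a)}{\prod_{b\ne a}(i_a-i_b)}=\frac{\eta^qf(\zeta)}{q!}.$$
Therefore
$$|\eta|^{3/2}/q!\le|\Delta|\le5|\eta|^{1/2}.\tag{9}$$

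Let $V=\prod_{a<b}(i_b-i_a)\le M^{\sigma^2}$. Then $V\Delta$ is a linear combination of the $f(i_a)$ with integer coefficients of modulus at most $V$. By (8),
$$\|V\Delta\|\le6(q+1)V\eta^2.$$
For small $\eta_0$ the upper bound in (9) gives $|V\Delta|<\frac12$, so $\|V\Delta\|=V|\Delta|$ and $|\Delta|\le6(q+1)\eta^2$. This contradicts the lower bound in (9) when $\eta_0$ is small in terms of $\sigma$. Hence (8) holds at no more than $q\le\sigma$ points. ∎

### E. Proof of Theorem 6

Let $v$ be a loop at a context $s$ whose probability $p=2^\alpha$ shows that $P$ is irrational, or Diophantine. For an integer $h\ge1$ we can write $p^h=2^e\exp(\eta)$, with $e$ an integer and $|\eta|=\|h\alpha\|\ln2$.

*Choice of $h$.* For all large $K\in\mathcal K$ we find $h$ such that
$$h\le K^{\varepsilon/4},\qquad K^{-\varepsilon/2}\le|\eta|\le K^{-\varepsilon/(4\kappa)}.\tag{10}$$
In the Diophantine case put $H=K^{\varepsilon/(4\kappa)}$. Dirichlet's theorem gives $h\le H$ with $\|h\alpha\|\le1/H$, and (1) gives $|\eta|\ge2^{-\kappa}K^{-\varepsilon/4}\ln2$. So (10) holds for all large $K$.

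In the general case put $\kappa=1$. There are infinitely many $h$ with $0<\|h\alpha\|<1/h$. Let $\mathcal K$ consist of the corresponding numbers $K=|\eta|^{-4/\varepsilon}$. Then (10) holds again.

*Sparse sets of exponents.* Put $\sigma=1+\lceil4\kappa/\varepsilon\rceil$ and fix $M$. By (10) we have $K\le|\eta|^{1-\sigma}$ and $K^{-1-\varepsilon}\le\eta^2/K$, and $\eta\to0$ as $K\to\infty$. So Lemma 5 applies for large $K\in\mathcal K$. For every $z'>0$, the set
$$B=\{j\ge0:\ z'p^j\in E(K,K^{-1-\varepsilon})\}$$
contains at most $\sigma$ terms of any progression $j,j+h,\dots,j+(M-1)h$. An interval $J$ of integers therefore contains at most $\sigma|J|/M+\sigma h$ elements of $B$. If $f\ge0$ is summable and unimodal, we apply this to the intervals $\{f>y\}$ and integrate over $0<y<\max f$. This gives
$$\sum_{j\in B}f(j)\le\frac\sigma M\sum_jf(j)+\sigma h\max_jf(j).\tag{11}$$

*Grouping the words.* Cut a word at the times when the context is $s$, and delete all complete loops equal to $v$. Call the result the *skeleton* of the word. Let $w$ be a skeleton that visits $s$ exactly $m$ times, counting its initial and final times.

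Suppose $m\ge1$. There are $\binom{m+j-1}j$ words with skeleton $w$ and $j$ deleted loops, and each has probability $P(w)p^j$. Their total probability is
$$f_w(j)=\binom{m+j-1}jp^jP(w).$$
Its sum over $j$ is $F(w)=P(w)(1-p)^{-m}$. The function $f_w/F(w)$ is a negative binomial distribution. It is unimodal, and by the local limit theorem its maximum is $O((m+1)^{-1/2})$. The same statements hold for $m=0$, where only $j=0$ occurs.

Let $P'$ be the law of the source when each of its independent loops at $s$ is conditioned to differ from $v$. Let $p_0$ be the smallest transition probability. An unfinished loop can be made to differ from $v$ by its next letter, so $P'(w)\ge p_0F(w)$ for every skeleton $w$.

Under $P'$, the time of the first visit to $s$ and the times between visits are independent and have bounded means and variances. By Chebyshev's inequality there is $c>0$ such that the probability of fewer than $cl$ visits in $l$ steps is $O(1/l)$. Summing over skeletons of length $l$, we get
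$$\sum_wF(w)=O(1),\qquad\sum_w\max_jf_w(j)=O\big((l+1)^{-1/2}\big).$$

Words of length at most $N$ have skeletons of length at most $N$. Apply (11) to each $f_w$ with $z'=zP(w)$, and sum over these skeletons. We obtain
$$\frac1N\sum_{t=1}^NP\big(zP(X^t)\in E(K,K^{-1-\varepsilon})\big)=O\Big(\frac\sigma M+\frac{\sigma h}{N^{1/2}}\Big),$$
with a constant that depends only on the source and the loop. By (10), $h/N^{1/2}\le K^{-\varepsilon/4}$. Let first $K$ and then $M$ tend to infinity. ∎

### F. Proof of Theorem 7

We may assume $\varepsilon<\frac14$. In (a) and (b) we cover $(n,2n]$ by *blocks* $(m,m+N]$, where $m=n,n+N,\dots$. The integer $n$ will be a function of $K\in\mathcal K$. In the Diophantine case it runs through all large integers, which gives the last assertion of the theorem.

**(a)** For use in (c) we prove slightly more. Let $\mu$ be any semimeasure that pays $\rho$, and let $\ell$ be an integer-valued or infinite function such that $k=2^\ell\mu$ is an integer, possibly zero, wherever $\ell$ is finite. We prove (a) for the events
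$$A_t=\{\mu(X^t)>0,\ G(X^t)\le(\rho+\tfrac12-\varepsilon)\log t\}.$$

Take $\mathcal K$ from Theorem 6 with $\varepsilon/4$ in place of $\varepsilon$. For $K\in\mathcal K$ put
$$n=\lfloor K^{2/(1-\varepsilon)}\rfloor,\quad N=\lceil K^{\varepsilon/4}\rceil,\quad\delta=K^{-1-\varepsilon/4},\quad\xi=(2n)^{-\rho-1}.$$
By (2), outside an event of probability $o(1)$ we have $R_t\le n^{-\rho+\varepsilon/4}$ for all $t\ge n$. If $A_t$ also occurs and $n<t\le2n$, then (6) gives $R_t\ge\xi$ and $k(X^t)=O(n^{1/2-3\varepsilon/4})$, which is at most $K$ for large $n$. It is therefore enough to show that
$$\sum_{n<t\le2n}P\big(R_t\ge\xi,\ \mu(X^t)\text{ is a $K$-number}\big)=o(n).\tag{12}$$

First we show that $R$ is almost constant on most blocks. By Jensen's inequality, the numbers $y_t=\mathrm E\ln(R_t+\xi)$ are non-increasing. They lie between $\ln\xi$ and $\ln2$. For $t$ in the block $(m,m+N]$ put
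$$W_t=\frac{R_t+\xi}{R_m+\xi}.$$
Since $\mathrm EW_t\le1$, we have $\mathrm E[W_t-1-\ln W_t]\le y_m-y_{m+N}$. The function $W-1-\ln W$ is non-negative, and it is at least $\delta^2/64$ when $|W-1|\ge\delta/4$. Summing over all blocks gives
$$\sum_{n<t\le2n}P(|W_t-1|\ge\delta/4)\le\frac{64N}{\delta^2}\ln\frac2\xi=O(K^{2+3\varepsilon/4}\log n)=o(n).\tag{13}$$

Now suppose that the event in (12) occurs and $|W_t-1|<\delta/4$. Then
$$|R_m-R_t|\le\frac\delta4(R_m+\xi)\le\frac\delta3(R_t+\xi)\le\delta R_t .$$
In particular $\mu(X^m)>0$, and
$$\mu(X^m)\,P(X_{m+1}\dots X_t\mid X^m)=\mu(X^t)\frac{R_m}{R_t}\in E(K,\delta).\tag{14}$$
Condition on $X^m$ and apply Theorem 6 with $z=\mu(X^m)$. The expected number of times in a block at which (14) holds is $o(N)$, uniformly over the blocks. Together with (13) this proves (12).

**(b)** Take $\mathcal K$ from Theorem 6 with $\varepsilon/8$ in place of $\varepsilon$. For $K\in\mathcal K$ put
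$$n=\lfloor K^{2/(2-\varepsilon)}\rfloor,\quad N=\lceil K^{\varepsilon/8}\rceil,\quad\delta=K^{-1-\varepsilon/8},\quad R^*=n^{-\rho+\varepsilon/4}.$$
Then $n\delta/N\ge cn^{\varepsilon/4}$ for some $c>0$. Let $T$ be the set counted in (b). Suppose that $|T|\ge\beta n$ for a fixed $\beta>0$ and arbitrarily large $K\in\mathcal K$.

By (6), for large $n$ every word $x^t$ with $t\in T$ satisfies
$$R(x^t)\ge(2n)^{-\rho-1},\qquad\text{and}\qquad R(x^t)\le2R^*\ \Longrightarrow\ k(x^t)\le K.\tag{15}$$
Call a block *heavy* if it contains at least $\beta N/2$ elements of $T$. For large $n$ there are at least $\beta n/(3N)$ heavy blocks.

Let $(m,m+N]$ be heavy and let $R(x^m)\le R^*$. We claim that, for large $K$, there are $t\in T$ in this block and an extension $x^t$ of $x^m$ such that
$$R(x^t)<(1-\delta/4)R(x^m).$$
Suppose not, and condition on $X^m=x^m$. For each $t\in T$ in the block, the ratio $W=R_t/R(x^m)$ satisfies $W\ge1-\delta/4$ and $\mathrm EW\le1$. Markov's inequality, applied to $W-1+\delta/4$, shows that $|W-1|\le\delta/4$ with probability at least $\frac12$. On this event $\mu(X^t)$ is a $K$-number by (15), and (14) holds. So the probability of (14), averaged over the block, is at least $\beta/4$. This contradicts Theorem 6 and proves the claim.

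By (2) there is a word $x^n$ with $R(x^n)\le R^*$. Since $\mu$ is a semimeasure, any word can be extended by one letter without increasing $R$. We extend $x^n$ in this way, except that in each heavy block we first use the claim. At the time $t\in T$ selected in the last heavy block,
$$R(x^t)\le R^*\exp\Big(-\frac{\beta n\delta}{12N}\Big)\le n\exp\big(-c\beta n^{\varepsilon/4}/12\big).$$
For large $n$ this contradicts (15). Hence $|T|=o(n)$.

**(c)** Put
$$\lambda(x^t)=\big\lceil-\log P(x^t)+(\rho+\tfrac12-2\varepsilon)\log t\big\rceil .$$
This function does not decrease when a word is extended. Fix $n_0\ge1$. Let $\mathcal G$ be the set of pairs of an infinite sequence $x$ and a code stream $y$ for $x$ such that $L_t\le\lambda(x^t)$ for all $t\ge n_0$.

For a word $w$ of length at least $n_0$, consider the distinct binary words $y^{\lambda(w)}$ for which $(x,y)\in\mathcal G$ and $x$ begins with $w$. Let $\nu(w)$ be their number multiplied by $2^{-\lambda(w)}$. For shorter words put $\nu(w)=\sum_a\nu(wa)$.

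Each of these binary words begins with a codeword of $w$, and each word counted for $wa$ extends a word counted for $w$. Hence $\nu$ is a semimeasure and $\nu\le\mu$. In particular $\nu$ pays $\rho$.

For large $t$ we have $\lambda(x^t)+\log P(x^t)\le(\rho+\frac12-\varepsilon)\log t$ for all $x^t$. The proof of (a) uses only long words, so it applies to $\nu$ and $\lambda$ and gives $\liminf_tP(\nu(X^t)>0)=0$. Every $x$ that occurs in $\mathcal G$ has $\nu(x^t)>0$ for all $t$, so these sequences form a null set. Taking the union over $n_0$ and rational $\varepsilon$ proves (c). ∎

### G. Proof of Corollary 8

Suppose that all the numbers $\log P(a)$ are rational, with common denominator $q$. Write $P(a)=2^{e_a}2^{i_a/q}$ with integers $e_a$ and $0\le i_a<q$. By Eisenstein's criterion, the numbers $2^{i/q}$, $0\le i<q$, are linearly independent over $\mathbb Q$. The coefficients $2^{e_a}$ are positive, so $\sum_aP(a)=1$ forces every $i_a$ to be $0$, and $P$ is dyadic.

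A non-dyadic memoryless source is therefore irrational, and Theorem 7 applies with $\rho=0$. Parts (b) and (c) give the worst-case and the almost sure bounds. By (6), the negative part of $G(X^t)$ is at most $\log^+R_t\le R_t$. So for every $g\ge0$,
$$\mathrm E\,G(X^t)\ge g\,P(G(X^t)>g)-1.\tag{16}$$
The bound in the mean now follows from part (a). Theorem 4 with $Q=P$ gives equality in all three bounds. ∎

### H. Proof of Theorem 9

The probabilities of the loops at a fixed context determine the law of the chain started there, and hence all transition probabilities. Since the parametrization is injective, some loop has a probability $p(\theta)$ that is not constant on $U$. The function $\log p(\theta)$ is analytic, so its gradient vanishes only on a null set. Inverse images of null sets under this function are therefore null, and $P_\theta$ is Diophantine for almost every $\theta$.

Fix an extendable code. By Lemma 1(b), for almost every $\theta$ Theorem 7 applies with $\rho=d/2$ and with limits in place of lower limits. Its part (c) gives (c).

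For (a) and (b) we use a standard fact. If a bounded non-negative sequence has averages over $(n,2n]$ tending to zero, then its Cesàro means tend to zero, and the sequence tends to zero outside a set of density zero. For countably many such sequences $a^{(i)}$ with values in $[0,1]$, one exceptional set serves for all, as one sees by considering $\sum_i2^{-i}a^{(i)}$.

Apply this with $\varepsilon=1/i$ to the probabilities in Theorem 7(a). Together with (16), which holds for any source, it gives (b). Apply it also to the indicators of the sets in Theorem 7(b), for one admissible $\theta$. Since $\mathrm{REG}_n\ge\max_{x^n}G(x^n)$, this gives (a).

For the converse, apply Theorem 4 to the prediction system of Lemma 1(a). Its conditional probabilities are bounded away from zero, and $D(P_\theta^n\|Q^n)=O(\log n)$ for every $\theta\in\Theta$. Adding the bound of Lemma 1(a) to (4) and to (5) completes the proof. ∎
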